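# Layered Automata Are Quasi-Polynomially Predictable With Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistent layered automata are a canonical model for the regular ω-languages. They are at most polynomially larger than deterministic parity automata and history-deterministic co-Büchi automata. They may be exponentially smaller than deterministic parity automata and mod-2-multiplicity automata. We give a deterministic algorithm that learns any consistent layered automaton with $n$ states over $\Sigma$ in time $2^{O(\log^6 n)}\mathrm{poly}(\ell,|\Sigma|)$, where $\ell$ is the length of the longest counterexample. The algorithm uses membership queries on explicitly written words and non-proper equivalence queries. The number of layers is unrestricted. It follows that these automata are predictable with membership queries in quasi-polynomial time. Whether polynomial time suffices is left open.

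**Keywords and phrases** Automata learning, Regular ω-languages, Layered automata, History-determinism, Quasi-polynomial time

## 1 Introduction

The algorithm $\mathbf L^*$ [2] learns a regular language from membership and equivalence queries in time polynomial in its minimal automaton. The behaviors of reactive systems form languages of infinite words, and a comparable algorithm for them has long been sought. One obstacle is that a regular ω-language may need many states even when all finite prefixes have the same residual. A learner must then discover states that no suffix separates.

Maler and Pnueli [17] gave a polynomial time algorithm for the weak languages, where this obstacle is absent. Algorithms for larger classes [5, 13, 15] are bounded in terms of auxiliary representations that may be exponentially larger than a deterministic automaton. Chase and Freitag [11] bound the number of queries, but not the time. Michaliszyn and Otop [18] use additional queries that inspect the target automaton. Angluin, Antonopoulos and Fisman [3] learn strongly unambiguous Büchi automata (SUBAs) in polynomial time, with mod-2-multiplicity automata (mod-2-MAs) as hypotheses. They point out that their result leaves deterministic ω-automata open. See [8, 9] for recent accounts.

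Meanwhile, good minimal automata have been found. Abu Radi and Kupferman [1] minimized history-deterministic co-Büchi automata, and Löding and Walukiewicz [16] gave a passive learner for them. Casares, Löding and Walukiewicz [10] extended the canonical form to all regular ω-languages by introducing *layered automata*. We know of no published query learning algorithm that is subexponential in the size of this canonical form.

In this work we show that consistent layered automata are learnable in quasi-polynomial time with membership queries and non-proper equivalence queries (Theorem 10). Prediction in quasi-polynomial time follows (Corollary 16). A learner whose bound is in terms of deterministic parity automata (DPAs) would not give this result, because the smallest DPA may be exponentially larger than the layered automaton.

The proof studies *clashes*: two periods that are both accepted, or both rejected, while their concatenation has the opposite status. In the absence of clashes, periods behave like letters with priorities, and $\mathbf L^*$ finds small automata for the priority levels. From a clash we construct a word on which a hidden potential is smaller by a factor $1-\Omega(1/\log n)$. This can be repeated only $O(\log^2 n)$ times, which limits both the depth of the recursion and the length of the queries.

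Several ideas are borrowed. Obtaining priorities from closure under concatenation follows Colcombet and Niwiński [12]. Recursion with a shrinking precision parameter is reminiscent of Parys's algorithm for parity games [20]. Offering a counterexample to existing structures before creating a new one comes from the learning of Horn formulas [6].

In §2 and §3 we define the automata and the learning model. In §4 we give a negative result for a broader class, and in §5 we compare sizes. The potential is developed in §6 and the algorithm in §7. Open questions are discussed in §8.

## 2 Layered Automata

A *layered automaton* [10] has a finite set $Q$ of states arranged in a forest. Roots are in layer 1, and the children of a state in layer $x$ are in layer $x+1$. There is an initial root $\iota$ and a partial transition function $(q,a)\mapsto q\cdot a$ that preserves layers and is total on roots. If $q\cdot a$ is defined and $p$ is the parent of $q$, then $p\cdot a$ is defined and is the parent of $q\cdot a$.

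The *size* of the automaton is $|Q|$. Throughout, $n\ge2$ bounds the size and $N=n^2$. We say that $q$ *reads* $w$ if $q\cdot w$ is defined. A state is *below* itself and its ancestors. The *sign* of a state is $+$ if its layer is even and $-$ otherwise.

The language is defined by an alternating automaton on the leaves. To process $a$ from a leaf, take the deepest state $p$ above it that reads $a$. The layer of $p$ is emitted as a priority. One of two players, determined by the parity of this layer, then chooses a leaf below $p\cdot a$. A play is accepting if the least priority emitted infinitely often is even.

The automaton is *consistent* if leaves with the same root accept the same language. In [10] this is called uniform semantic determinism and is shown to characterize consistency. **All layered automata in this paper are consistent**, and $L$ denotes the language accepted from the leaves below $\iota$.

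A nonempty word $y$ is *decisive at* $q$ if $q\cdot y=q$ and no child of $q$ reads $y$. A loop at $q$ is decisive whenever it has a factor $w$, read from a state $p$, such that no child of $p$ reads $w$. In particular, a product of loops at $q$ is decisive if one of them is.

▶ **Lemma 1.** *The leaves below $\iota\cdot u$ accept $u^{-1}L$. If $y$ is decisive at a state $q$ with root $\iota\cdot u$, then $uy^\omega\in L$ if and only if $q$ has sign $+$.*

**Proof.** All $a$-successors of a leaf have the same root, so they accept the same language, which is the $a$-residual of the language of that leaf. This gives the first claim. A play on $y^\omega$ from a leaf below $q$ stays below the run of $q$. Its priorities are therefore at least the layer $x$ of $q$. Priority $x$ occurs in every copy of $y$, since otherwise a child of $q$ would read $y$. ◀

A state $q$ is *$y$-periodic* if $q\cdot y^k=q$ for some $k\geq1$. We may then take $k\le n$. Every state of the form $q\cdot y^n$ is $y$-periodic. The $y$-periodic states are closed under taking parents, and $y$ acts on them as an automorphism of the forest they form. The leaves of that forest are the *places* of $y$. Distinct places are incomparable, and every $y$-periodic state has a place below it.

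▶ **Lemma 2.** *If $q$ is a place of $y$, then no child of $q$ reads $y^n$, and $y^k$ is decisive at $q$ for some $k\le2n$.*

**Proof.** If a child $p$ read $y^n$, then $p\cdot y^n$ would be a periodic child of the place $q\cdot y^n$. Take for $k$ a multiple of the period of $q$ between $n$ and $2n$. ◀

## 3 Learning With Queries

We use the model of [3]. A *membership query* presents words $u$ and $v\neq\varepsilon$, written out in full, and asks whether $uv^\omega\in L$. A *non-proper equivalence query* presents a hypothesis that classifies such pairs. The answer is either "yes" or an arbitrary misclassified pair. As in [3], an incorrect hypothesis may classify two representations of one ω-word differently.

In *prediction with membership queries*, the learner instead receives classified examples from an unknown distribution. It must then classify a fresh example, without further queries, with error probability at most $\epsilon$.

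We use observation tables in the form given in [17]. The access words are prefix-closed and have distinct rows, and the experiments are suffix-closed. A closed table defines a complete deterministic automaton. Adding all suffixes of a word on which this automaton errs forces a new row. The experiments may be finite words or ultimately periodic words.

## 4 A Negative Result for 0-1 Probabilistic Automata

An ω-automaton is *0-1 probabilistic* if, when its transitions are chosen uniformly at random, every word is accepted with probability 0 or 1. Layered automata have this property [10]. By itself the property does not make learning easy.

▶ **Theorem 3.** *Assume that testing quadratic residuosity, inverting RSA or factoring Blum integers is intractable. Then 0-1 probabilistic Büchi automata are not polynomially predictable with membership queries.*

**Proof.** Angluin and Kharitonov [7] proved the corresponding statement for finite unions of DFAs. Let $K$ be such a union and let $\#$ be a new letter. On every $\#$, our automaton starts a randomly chosen DFA of the union. The transition is accepting if the previous DFA was in a final state. A word is accepted with probability 1 if infinitely many of its $\#$-delimited blocks are in $K$, and with probability 0 otherwise.

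Map an example $w$ to $(\varepsilon,\#w)$. A membership query $(u,v)$ is answered by testing the at most $|v|$ distinct recurring blocks of $v^\omega$ for membership in $K$. Thus a predictor for these automata yields one for unions of DFAs. ◀

## 5 Size Comparisons for Layered Automata

A DPA with $m$ states and priorities $1,\dots,d$ gives a layered automaton of size $md$. Layer $x$ is a copy of the DPA restricted to transitions of priority at least $x$ [10, Prop. 3.8]. A history-deterministic co-Büchi automaton with $m$ states gives one of size $O(m)$, by [1] and [10, Prop. 3.9]. Determinizing these automata has exponential cost [14], so layered automata may be exponentially smaller than DPAs.

Layered automata are incomparable with the representations learned in [3]. Related comparisons appear in [4].

▶ **Theorem 4.** *Layered automata may be exponentially smaller than mod-2-MAs for $\{u\$v\mid uv^\omega\in L\}$, and exponentially larger than SUBAs.*

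**Proof.** Over an alphabet of $m$ letters, let $L$ say that some letter occurs finitely often. Take one root and, for each letter $a$, a child that loops on all other letters. For nonempty proper subsets $S,T$ of $\Sigma$, a period listing $S$ and then $\Sigma\setminus T$ is rejected exactly when $T\subseteq S$. The inclusion matrix is triangular, so a mod-2-MA needs dimension at least $2^m-3$.

Conversely, by Lemma 1 a layered automaton has a root for every residual. The languages of [3, Theorem 3] have linear size SUBAs and exponentially many residuals. ◀

## 6 Signs, Clashes and a Potential

### 6.1 Signs and Scopes

The learner maintains a *leading automaton*, defined by an observation table for the residuals of $L$. It has at most $n$ states. Fix one of them, let $u$ be its access word, and let $M_0$ be the set of words looping on it.

For nonempty $y\in M_0$, put $\operatorname{sgn}(y)=+$ if $uy^\omega\in L$, and $\operatorname{sgn}(y)=-$ otherwise. Evaluating this sign *registers* $y$. After each registration the learner checks that

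$$uwz^\omega\in L\iff uz^\omega\in L \tag{1}$$

for all registered $y,z$ and all prefixes $w\in M_0$ of $y^n$. A failure will refine the leading automaton and restart everything else.

For the analysis, fix a finite stretch of the execution, beginning at a restart, in which no check fails. Let $G$ be the set of all roots $\iota\cdot uw$ occurring in these checks. The learner does not know $G$.

A *scope* is a set $M\subseteq M_0$ consisting of the loops at a state $h$ of a given complete deterministic automaton $H$. Its size is the number of states of $H$. It is closed under concatenation, and $w,ww'\in M$ implies $w'\in M$. A *mark* of a word is a prefix in $M$. A word $y$ is a *marked factor* of $\alpha y\beta$ if $\alpha,y,\beta\in M$.

For nonempty $y\in M$, a place $q$ of $y$ is *good* if the root of $q\cdot w$ is in $G$ for every mark $w$ of $y^\omega$.

▶ **Lemma 5.** *The following hold for words in $M$, provided the words whose signs are mentioned are registered.*

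- *(a) If a power of $y$ is decisive at a state $q$ with root in $G$, then $y$ and $q$ have the same sign.*
- *(b) Every registered word has a good place.*
- *(c) $\operatorname{sgn}(xy)=\operatorname{sgn}(yx)$.*
- *(d) If $y$ ends with $b^n$, there are $1\le k\le2n$ and $1\le l\le n$ such that $\operatorname{sgn}(y^kb^{lm})=\operatorname{sgn}(y)$ for every $m$.*

**Proof.** Part (a) follows from Lemma 1 and (1). For (b), the roots $\iota\cdot uy^i$ repeat for some $i\le n$. Hence the root run on $y^\omega$ is in $G$ at every mark, and any place below $\iota\cdot uy^n$ is good. Part (c) follows from (1) and $(xy)^\omega=x(yx)^\omega$. For (d), a good place $q$ of $y$ is $b$-periodic. Choose $y^k$ decisive at $q$ and $b^l$ looping at $q$, and apply (a). ◀

We use (c) freely. Whenever a proof specifies a word up to a constant number of unknown exponents or positions, the learner registers all the possibilities.

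### 6.2 Ordering Words

Let $U$ be a set of nonempty words in $M$, called *letters* in this context. A *clash over $U$ of sign $\tau$* is a pair $y_1,y_2\in U^+$, both of sign $\tau$, such that $y_1y_2$ has sign $-\tau$.

Say that $a$ *absorbs* $b$ if $\operatorname{sgn}(ab)=\operatorname{sgn}(a)$. Write $a\succ b$ if, in addition, $a$ and $b$ have opposite signs. For words of opposite signs, exactly one of $a\succ b$ and $b\succ a$ holds. A *chain* is a sequence $c_1\succ c_2\succ\dots\succ c_m$.

A statement holds *up to a clash* if, from any violation, the learner can compute a clash over the letters involved. The time must be polynomial in $n$ and the length of the violation. The number of letter occurrences in the clash must be polynomial in $n$ and the number in the violation.

▶ **Lemma 6.** *The following hold up to a clash.*

- *(a) If $xz$ and $y$ have sign $\tau$, then so does $xyz$. In particular, words of the same sign absorb each other.*
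- *(b) If $a$ absorbs $y_1,\dots,y_k$, then every product of $a,y_1,\dots,y_k$ that uses $a$ has the sign of $a$.*
- *(c) Each word in a chain absorbs all later words.*
- *(d) A chain has at most $n+1$ words.*

**Proof.** If (a) fails, $(zx,y)$ is a clash. The other parts are derived by polynomially many uses of (a), each of which the learner checks.

For (b), rotate the product so that it begins with $a$. By induction it suffices to show that if $a$ absorbs $y_1$ and $y_2$, then it absorbs $b=y_1y_2$. Let $\tau=\operatorname{sgn}(a)$. The word $(ay_1)(y_2a)$ has sign $\tau$, and hence so does $baa$. Suppose that $ab$ has sign $-\tau$. Then $b$ has sign $-\tau$ by (a). By Lemma 5(d), with $m=4n^2$, some two words

$$(a^nb^n)^k\,b^{lm}\qquad\text{and}\qquad(b^na^n)^{k'}a^{l'm}$$

both have the sign of $a^nb^n$, where $k,k'\le 2n$. Repeatedly deleting $ab$ reduces the first to a power of $b$, so it has sign $-\tau$. Repeatedly deleting $baa$ reduces the second to a power of $a$, so it has sign $\tau$. This is a contradiction.

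For (c), by (a) and induction it suffices to show that $a\succ b\succ c\succ d$ implies $a\succ d$. Otherwise $d\succ a$. Then $(ab)(cd)$ has the sign of $a$, while its conjugate $(bc)(da)$ has the sign of $b$.

For (d), suppose there are $n+2$ words. By (b), $y_i=c_ic_{i+1}^n$ has the sign of $c_i$. Two words $y_i,y_j$ with $i<j\le n+1$ share a good place $q$. They have the same sign, so $j\ge i+2$. Since $q$ is $c_{i+1}$-periodic, some word $y_j^kc_{i+1}^l$ is decisive at $q$ and has the sign of $c_i$. By (b) and (c) it has the sign of $c_{i+1}$. ◀

### 6.3 The Potential

Let $\mathrm{Lv}(q)$ be the set of leaves below $q$. For $y$-periodic states $p,p'$, define their *shadow* by

$$\mathrm{Sh}_y(p,p')=\bigcup_{w\text{ a mark of }y^\omega}\mathrm{Lv}(p\cdot w)\times \mathrm{Lv}(p'\cdot w).$$

Put $g(S)=1+\log_2(N/|S|)$ and

$$\Phi_M(y)=\sum_{p,p'\text{ good places of }y}g\bigl(\mathrm{Sh}_y(p,p')\bigr).$$

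The potential is small when $y$ has few places and their runs are widely spread. It is used only in the analysis. We omit the subscript when the scope is clear.

Powers of $y$ have the same potential as $y$. Every registered word satisfies

$$1\le\Phi(y)\le\Phi_0:=N(1+\log_2N).$$

If $y\in M'\subseteq M$, then $\Phi_M(y)\le\Phi_{M'}(y)$, because additional marks can only remove good places and enlarge shadows.

▶ **Lemma 7.** *Let $\lambda=\alpha t^N\beta$ with $\alpha,t,\beta\in M$ and $t\ne\varepsilon$. For each good place $q$ of $\lambda$, the state $q\cdot\alpha t^N$ is $t$-periodic, and all places of $t$ below it are good. These states are pairwise incomparable. If $\varphi(q)$ is a place of $t$ below $q\cdot\alpha t^N$, then*

$$\mathrm{Sh}_t(\varphi(q),\varphi(q'))\subseteq \mathrm{Sh}_\lambda(q,q').$$

*In particular, $\varphi$ is injective and $\Phi(\lambda)\le\Phi(t)$.*

**Proof.** There are at most $N$ pairs of states. Thus, while reading $t^N$, the pair of runs from $q,q'$ enters a $t$-cycle and traverses all of it. The runs on $t^\omega$ from $\varphi(q),\varphi(q')$ stay below this cycle. This gives periodicity, goodness and the inclusion. If two of the states $q\cdot\alpha t^N$ were comparable, the corresponding places $q\cdot\lambda$ would be comparable. This is impossible, since $\lambda$ permutes its places. ◀

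Set $\eta=1/(15(1+\log_2N))$. For the rest of this section fix a registered $t\in M$. Put $e=t^N$, let $P$ be the set of good places of $t$, and let $r=|P|$.

- A word is *bracketed* if it lies in $eM\cap Me$.
- A *connector* is a product of three, possibly empty, marked factors of $t^{2N}$.
- A word $\lambda$ is *low* if $\Phi(\lambda)\le(1-\eta)\Phi(t)$.
- A bracketed word is *tame* if it is a marked factor of some word that is not low.

For $p\in P$ and bracketed $y$, let $a(p,y)$ be the deepest state above $p$ that reads $y$. Say that $p$ *crosses* $y$ if some state $b$ above $p$ reads $y$, the only place of $t$ below $b$ is $p$, and there is only one place of $t$ below $b\cdot y$, which is good. Denote the latter place by $p^y$. In this situation:

> (2) The state $a(p,y)\cdot y$ is above $p^y$, and no child of $a(p,y)$ reads $y$.

The first assertion holds because $a(p,y)\cdot y$ is $t$-periodic and below $b\cdot y$. For the second, suppose that a child $c$ reads $y$. Then $c\cdot e$ is $t$-periodic and below $b\cdot e$, so it is above $p\cdot e$. Hence $c\cdot e=c'\cdot e$ for a state $c'$ above $p$ in the layer of $c$. But then $c'$ reads $y$, contrary to the choice of $a(p,y)$.

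Two places $p,p'\in P$ are *linked* if $p\cdot w$ and $p'\cdot w'$ are comparable for some marks $w,w'$ of $t^\omega$. A bracketed word $y$ is *$\tau$-sound* if there is a set $S\subseteq P$ with $|S|>2r/3$ such that:

- every $p\in S$ crosses $y$ and is linked to $p^y$;
- the map $p\mapsto p^y$ is injective on $S$;
- the state $a(p,y)$ has sign $\tau$ for every $p\in S$.

No word is sound for both signs.

▶ **Lemma 8.** *Let $y$ be tame, and suppose that $fy$ is registered for every connector $f$. Then $y$ is sound for some sign. If $y=z^n$, where $z$ is bracketed and not low, that sign is $\operatorname{sgn}(z)$.*

**Proof.** Let $\lambda=\alpha y\beta$ be a word that is not low, with $r'$ good places. Apply Lemma 7 to the initial and final copies of $e$ in $y$, obtaining injections $\varphi_1,\varphi_2$. The shadow of a pair of good places of $\lambda$ contains the shadows $S_1,S_2$ of its two images. We have

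$$g(S_1\cup S_2)\le \tfrac12\bigl(g(S_1)+g(S_2)\bigr).$$

If $S_1$ and $S_2$ are disjoint, we may subtract 1 on the right, since $|S_1|+|S_2|\ge2\sqrt{|S_1||S_2|}$. Let $R$ be the set of pairs for which they intersect. Every term of $\Phi(t)$ is at least 1, so summing gives

$$\Phi(\lambda)\le\Phi(t)-(r^2-|R|).$$

Since $\eta\Phi(t)\le r^2/15$, we obtain $|R|>14r^2/15$, and hence $r'>14r/15$.

Call a good place $q$ of $\lambda$ *simple* if each of $q\cdot\alpha e$ and $q\cdot\alpha y$ has only one place of $t$ below it. By Lemma 7, at most $2(r-r')$ places are not simple. More than $2r^2/3$ pairs in $R$ therefore consist of simple places. Some simple place has more than $2r/3$ simple partners in $R$.

To a simple place $q$, associate the place $p\in P$ with $p\cdot e=\varphi_1(q)$. Its ancestor in the layer of $q$ shows that $p$ crosses $y$, with $p^y=\varphi_2(q)$. Let $p,p'$ be associated with a pair in $R$. Their shadow meets that of $p^y,p'^y$. Hence there are marks $w,w'$ of $t^N$ such that $p^y\cdot w$ is comparable with $p\cdot w'$, and $p'^y\cdot w$ with $p'\cdot w'$. In particular, both places are linked to their images.

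Let $f$ be $w$ followed by the marked factor of $t^{2N}$ that returns $(p\cdot w',p'\cdot w')$ to $(p,p')$. Comparable states have the same ancestors in every layer above both. By (2), $fy$ is therefore decisive at both $a(p,y)\cdot y$ and $a(p',y)\cdot y$. Lemma 5(a) shows that these states have the same sign. The partners of our chosen place thus give the required set $S$.

For the last assertion take $\lambda=y=z^n$. A simple place $q$ is then $t$-periodic, so it lies above its associated place $p$. By Lemma 2, $a(p,y)=q$, and $q$ has the sign of $z$. ◀

The next lemma is the main tool. It reduces the potential while preserving the sign of a clash.

▶ **Lemma 9.** *Let $y_1,y_2$ be a clash of sign $\tau$ over bracketed words. Let $Y$ consist of $y_2$ and the $2N$ partial products $y_1,\ y_1y_2,\ y_1y_2y_1,\ \dots,\ (y_1y_2)^N$. In time polynomial in $n$ and $|y_1y_2|$, the learner can compute at most $3N$ words of sign $\tau$, all ending with $e$, one of which is low. After this computation, some word of $Y$ is low as well.*

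**Proof.** Register $fy$ for every connector $f$ and every $y$ that is in $Y$ or has the form $y_i^m$ with $m\le n$. For each $y\in Y$, output a shortest word $fy$ of sign $\tau$, if one exists. In particular, $y_1$ and $y_2$ are output.

Suppose that $y'$ and $y''$ are $\tau$-sound, with sets $S'$ and $S''$. More than $r/3$ places $p\in S'$ have $p^{y'}\in S''$. For such a place, (2) shows that the layer of $a(p,y'y'')$ is the smaller of the layers of $a(p,y')$ and $a(p^{y'},y'')$. It therefore has sign $\tau$. Consequently, if $y'y''$ is sound, it is $\tau$-sound.

Now let $z\in\{y_1,y_2,y_1y_2\}$ be a word that is not low. Its powers are tame. By Lemma 8 and the preceding paragraph, $z,\dots,z^n$ are all sound for the same sign, which is $\operatorname{sgn}(z)$.

If $y_1$ or $y_2$ is low, we are done. Otherwise both are $\tau$-sound. Suppose that every partial product is tame. Then every one is $\tau$-sound. But tameness of $(y_1y_2)^N$ implies, by Lemma 7, that $y_1y_2$ is not low. So $y_1y_2$ is also $(-\tau)$-sound, a contradiction.

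Let $y$ be the first partial product that is not tame. Then $y$ and all words $fy$ are low. Moreover, $y=y'y''$ with both factors $\tau$-sound. Choose $p$ as above, and let $x$ be the layer of $a(p,y)$. Let $a_0,a_1,a_2$ be the ancestors in layer $x$ of $p$, $p^{y'}$ and $(p^{y'})^{y''}$. By (2), $a_0\cdot y'=a_1$, $a_1\cdot y''=a_2$, and no child of $a_0$ reads $y$.

Consecutive places here are linked. So the $t$-cycle of $a_2$ meets that of $a_1$ at marks, and the $t$-cycle of $a_1$ likewise meets that of $a_0$. Following these three cycles gives a connector $f$ with $a_2\cdot f=a_0$. The word $fy$ is decisive at $a_2$, so it has sign $\tau$. Hence a low word is output for $y$. ◀

## 7 Learning Layered Automata in Quasi-Polynomial Time

▶ **Theorem 10.** *A deterministic algorithm learns the language of any consistent layered automaton with $n$ states over $\Sigma$, using membership queries and non-proper equivalence queries. It makes $2^{O(\log^5n)}$ equivalence queries and runs in time $2^{O(\log^6n)}\mathrm{poly}(\ell,|\Sigma|)$, where $\ell$ is the length of the longest counterexample. Its hypotheses can be evaluated on $(u,v)$, without queries, in time $2^{O(\log^5n)}\mathrm{poly}(|uv|,|\Sigma|)$.*

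Until the end of the proof we assume that $n$ is known. We first describe the observation tables used by the algorithm, and then the recursion that combines them.

### 7.1 Frames

▶ **Lemma 11.** *Given $m,k\ge2$, one can construct, in time $2^{O(\log^2(mk))}$, a word over $k$ letters with the following property. In every complete deterministic automaton with at most $m$ states and one designated letter per state, every run on this word reads a designated letter at its state.*

**Proof.** Nisan's generator [19] fools read-once branching programs of width $W$ and length $T$, over $k'$ letters, with error $\delta$, where $k'$ is a power of two. It is computable in polynomial time and has seed length $O(\log T\cdot\log(WTk'/\delta))$.

Map an alphabet of size $k'<2k$ onto the given one. A random word of length $T=\lceil k'\ln(4m)\rceil$ avoids the designated letters from a given state with probability at most $1/(4m)$. This event has width $m+1$. Take $\delta=1/(4m)$. By a union bound, some output of the generator works from every state. Concatenate all outputs. ◀

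Fix a scope $M$ given by $(H,h)$, and put $B=(n+1)^2|H|$. A *frame* consists of a *base* $t\in M$ of sign $\sigma$, a chain

$$c_1\succ\dots\succ c_m=e=t^N$$

of bracketed words, and a *depth* $j$ such that $c_j$ has sign $\sigma$. A bracketed word *passes* if it is absorbed by $c_j$ and, when $j>1$, by $c_{j-1}$. Up to a clash, $c_j$ and $e$ pass.

The frame keeps an observation table for

$$K=\{x\in M\mid exe\text{ passes}\}.$$

The entry for a word $x$ records both $h\cdot x$ and whether $x\in K$. Thus the DFA $D$ of the table tracks the state of $H$ exactly.

A state $p$ of $D$ is *useful* if it lies over $h$ and can reach an accepting state. Its loops form a scope $M_p\subseteq M$. The frame *covers* $v\in M$ if $v^k\in M_p$ for some useful $p$ and some $1\le k\le B$.

We shall keep $|D|\le B$. The pigeonhole principle then gives:

> (3) If $D$ accepts, or the frame covers, a word with marked factor $v^B$, then the frame covers $v$.

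A word $v$ is *compatible* with the frame if there are positive $k,l,k'\le2n$ such that $W_1=e^kv^{lB}e^k$ has sign $\sigma$ and, when $j>1$, the word $W_2=W_1c_{j-1}^{k'}$ has sign $-\sigma$.

▶ **Lemma 12.** *Let $q$ be a place of $t$ with root in $G$. If $j>1$, suppose that $q$ is below a place of $c_{j-1}$. Then every nonempty $v\in M$ for which $q$ is $v$-periodic is compatible with the frame.*

**Proof.** Choose $t^k$ decisive at $q$ and $v^l$ looping at $q$. Then $W_1$ is decisive at $q$ and loops at its ancestors. Choose $c_{j-1}^{k'}$ decisive at the given place above $q$, and apply Lemma 5(a). ◀

An *update* supplies the frame with either a word on which $D$ and $K$ disagree, or a compatible word that is not covered. A frame *breaks* when it finds a clash.

▶ **Lemma 13.** *A frame can maintain $|D|\le B$ without changing $t$, $j$ or $c_1,\dots,c_{j-1}$. It breaks after at most $O(nB)$ updates. The resulting clash is over bracketed letters and has $2^{O(\log^2n)}$ letter occurrences. If $j=1$, each of these letters occurs in a known product of sign $\sigma$ of $2^{O(\log^2n)}$ bracketed letters.*

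**Proof.** Call a bracketed word $X'$ *anomalous* if it does not pass, but we know the following products, each of which uses $X'$:

- a product $W_1$ of sign $\sigma$ whose other letters pass;
- if $j>1$, a product $W_2$ of sign $-\sigma$ whose other letters pass or equal $c_{j-1}$.

We first show, using Lemma 6, that an anomalous word lengthens the chain, up to a clash.

Suppose that $X'$ has sign $-\sigma$. It is absorbed by $c_{j-1}$, if that word exists, so $X'\succ c_j$. It cannot absorb every letter of $W_1$. Hence $X\succ X'$ for some passing letter $X$. If $j>1$, we have $c_{j-1}\succ X$. Insert $X,X'$ just before the old $c_j$, and start a new table.

Suppose instead that $X'$ has sign $\sigma$. Then $j>1$ and $X'\succ c_{j-1}$. From $W_2$ we obtain a passing letter $X$ with $X\succ X'$. Now $c_{j-1}\succ c_j\succ X\succ X'$ contradicts Lemma 6(c), so we find a clash.

For an update with a compatible word $v$, the DFA rejects $x=v^{lB}$ by (3). Either $x\in K$, and $x$ is a counterexample, or $exe$ is anomalous. Every update therefore adds a row, lengthens the chain or breaks the frame.

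It remains to handle a table that reaches $B+1$ rows. Choose $(n+1)^2+1$ access words $x_i$ leading to the same state of $H$. Each pair $\{i,i'\}$ is separated by an experiment $z$. Of the two words $ex_ize$ and $ex_{i'}ze$, one, denoted $X_{ii'}$, passes. The other, denoted $X'_{ii'}$, does not.

Let the letters $X_{ii'}$ act on pairs in $(Q\cup\{\bot\})^2$, where $\bot$ stands for an undefined run. From each such pair, two of the words $ex_i$ lead to the same pair. Designate the corresponding letter. Let $\pi$ be the product of the letters $X_{ii'}$ given by Lemma 11.

Up to a clash, $\pi c_j$ has sign $\sigma$ and $\pi c_{j-1}$ has sign $-\sigma$. Choose good places $q_1,q_2$ of these words, with decisive exponents $k_1,k_2\le 2n$. If $j=1$, omit the second word and take $q_2=q_1$. The run on $\pi$ from $(q_1,q_2)$ reads a designated letter. Replace that occurrence by its primed version $X'$, obtaining $\pi'$. Both runs end as before. Hence

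$$W_1=\pi'c_j(\pi c_j)^{2k_1-1},\qquad W_2=\pi'c_{j-1}(\pi c_{j-1})^{2k_2-1}$$

are decisive at $q_1$ and $q_2$, respectively. So $X'$ is anomalous, and the learner finds such a word by trying all positions and exponents.

By Lemma 6(d), the chain grows $O(n)$ times before the frame breaks. Finally, let $j=1$. A passing letter $X$ occurs in $c_1X$, and an anomalous word occurs in its $W_1$. A chain word either has sign $\sigma$ or is absorbed by its predecessor. These are the required products. ◀

### 7.2 Predictors

Let $s^*$ be the least integer with $(1-\eta)^{s^*}\Phi_0<1$. Then $s^*=O(\log^2n)$.

An *$s$-predictor* on a scope $M$ maintains a hypothesis assigning a sign to every nonempty word of $M$. It receives *mistakes*, which are words on which its current hypothesis is wrong. It may *resign*, in which case it must output a registered word $w\in M$ with

$$\Phi_M(w)\le(1-\eta)^s\Phi_0 .$$

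It has *bound* $\mu$ if it always resigns by its $\mu$-th mistake. It is *$\sigma$-signed* if its output also has sign $\sigma$ and contains one of its mistakes as a marked factor.

A 0-predictor uses a constant hypothesis and resigns with its first mistake. An $s^*$-predictor can never resign. The next two lemmas lead from the former to the latter.

▶ **Lemma 14.** *Suppose that all scopes of size at most $B$ have $s$-predictors with bound $\mu$. Then, for either sign $\sigma$, the scope $M$ has a $\sigma$-signed $s$-predictor with bound $(3N)^{s^*}\mathrm{poly}(B)\,\mu$.*

**Proof.** Maintain a pool, initially empty, of frames of depth 1 whose bases have sign $\sigma$. A new frame with base $t$ has the one-element chain $t^N$. For every useful state $p$ of a frame, run an $s$-predictor on $M_p$. Restart these predictors whenever their frame changes.

If some frame covers $v$, choose the first suitable frame, state $p$ and exponent $k$, and use the prediction for $v^k$ on $M_p$. Otherwise predict $-\sigma$.

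*A mistake on a covered word* is forwarded as $v^k$. Suppose that the predictor on $M_p$ resigns with $w$. Choose $\alpha,\beta\in M$, of length at most $B$, leading to $p$ and from $p$ to an accepting state. Then $D$ accepts $x=\alpha w^N\beta$. If $x\notin K$, update the frame. Otherwise resign with $c_1exe$. This word has sign $\sigma$, and its potential is at most $\Phi_M(w)\le\Phi_{M_p}(w)$.

*A mistake on an uncovered word* $v$ has sign $\sigma$. If $v$ is compatible with a frame in the pool, update that frame. Otherwise call $v$ a *seed* and add a frame of generation 0 with base $v$.

*A broken frame* of generation $i$ with base $t$ is removed. We compute at most $3N$ words of sign $\sigma$, all ending with $t^N$, one of which is low relative to $t$. If $i+1<s^*$, they become the bases of frames of generation $i+1$.

For a clash of sign $\sigma$, Lemma 9 supplies these words. For a clash of sign $-\sigma$, take the set $Y$ of that lemma. For each $y\in Y$, write $y^N$ as a product of letters $X_1\cdots X_m$. By Lemma 13 and rotation, we know products $z_i$, possibly empty, such that $X_iz_i$ has sign $\sigma$. Repeated use of Lemma 6(a) shows that

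$$X_1\cdots X_mz_m\cdots z_1$$

has sign $\sigma$, unless it finds a clash of sign $\sigma$. In the latter event we use the first case. Otherwise, by Lemma 7, one of these completed words is low.

Every base ends with its seed. So an output contains a mistake as a marked factor, as required.

We claim that there are at most $n$ seeds. From each seed, follow a line of frames that takes a low base at every break. Its base in generation $i$ has potential between 1 and $(1-\eta)^i\Phi_0$. The line is therefore never cut off, and it always has a frame in the pool.

Let $t_0,\dots,t_m$ be its bases so far. Choose a good place $q_m$ of $t_m$. Since $t_{i+1}$ ends with $t_i^N$, we can successively choose a place $q_i$ of $t_i$ below $q_{i+1}$. Assign the state $q_0$ to the seed.

Suppose that a later seed $v$ is assigned the same state. Then every $q_i$ is $v$-periodic. By Lemma 12, $v$ was compatible with the frame of the earlier line that was in the pool when $v$ arrived. This is a contradiction.

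At most $n(3N)^{s^*}$ frames are therefore created. Each has $O(nB)$ versions, and each version has at most $B$ predictors. Every mistake is forwarded, updates a frame or becomes a seed. The bound follows. ◀

▶ **Lemma 15.** *Suppose that all scopes of size at most $B$ have signed $s$-predictors, for both signs, with bound $\mu$. Then $M$ has an $(s+1)$-predictor with bound $\mathrm{poly}(B)\,\mu$.*

**Proof.** Let $\sigma_j$ be $+$ for even $j$ and $-$ for odd $j$. Maintain a pool of frames, all on the scope $M$. A frame of depth $j$ will have a base of sign $\sigma_j$ and potential at most $(1-\eta)^s\Phi_0$.

At every useful state of a frame of depth $j$, run a $\sigma_{j+1}$-signed $s$-predictor. Include also a formal frame of depth 0, which covers every word and runs a $\sigma_1$-signed $s$-predictor on $M$. Restart all these predictors whenever any frame is updated or added.

To predict $v$, take a frame of greatest depth that covers it. Choose the first suitable $p,k$, and use the prediction for $v^{kB}$ on $M_p$. At depth 0 take $k=1$. Forward mistakes in the same way.

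Whenever a clash is found over words bracketed by a base, apply Lemma 9. Resign with the concatenation of the $N$-th powers of its outputs. By Lemma 7 this word has potential at most $(1-\eta)^{s+1}\Phi_0$. We may therefore argue up to a clash.

Suppose that a predictor at depth $j$ resigns with $w$, and put $e'=w^N$. If $j>0$, choose $\alpha,\beta$ as in Lemma 14, so that $D$ accepts $x=\alpha e'e'\beta$. If $x\notin K$, update this frame and continue. We may now assume that $X=exe$ passes when $j>0$.

The word $w$ has a marked factor $v^B$ for some $v$ that was routed to depth $j$. By (3), no frame of depth $j+1$ covers $w$. If $w$ is compatible with such a frame, update it. Otherwise add a frame of depth $j+1$, with base $w$ and chain

$$c'_i=e'\beta e\,c_i\,e\alpha e'\quad(1\le i\le j),\qquad c'_{j+1}=e'.$$

We verify that this is a chain. By Lemma 6(c), each of $c_1,\dots,c_j$ absorbs the passing word $X$. The word $c'_i$ is conjugate to $c_iX$. For $i<j$, the word $c'_ic'_{i+1}$ is conjugate to $c_iXc_{i+1}X$. Both have the sign of $c_i$, so $c'_1\succ\dots\succ c'_j$.

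The word $c'_j$ ends with $w^n$. By Lemma 5(d), some product using both $c'_j$ and $e'$ has the sign of $c'_j$. These two words have opposite signs, so Lemma 6(b) excludes $e'\succ c'_j$. Hence $c'_j\succ e'$. Every clash that can arise in this verification is bracketed by $e$ or by $e'$, and both bases have the required potential.

By Lemma 6(d), depths are at most $n+1$. We claim that each depth has at most $n$ frames. Assign to a frame of depth $j>1$ a place of its base below a good place of $c_{j-1}$. This is possible because $c_{j-1}$ ends with $e$. To a frame of depth 1 assign any good place of its base. These assignments are unaffected by updates. If two frames of the same depth had the same state, Lemma 12 would have made the later base compatible with the earlier frame.

There are thus $O(n^2)$ frames and $O(n^3B)$ restarts. Between restarts there are $O(n^2B)$ predictors, which proves the bound. ◀

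**Proof of Theorem 10.** For every state of the leading automaton, run an $s^*$-predictor on its scope $M_0$. These predictors are obtained by applying Lemmas 14 and 15 alternately.

To classify $(u',v)$, find the least $i$, and then the least $k\ge1$, such that $u'v^i$ and $u'v^{i+k}$ reach the same leading state. Use that state's prediction for $v^k$. Submit this classifier as an equivalence query.

Given a counterexample, evaluate $\operatorname{sgn}(v^k)$. If it agrees with the true classification of $u'v^\omega$, forward $v^k$ as a mistake. Otherwise $v^\omega$ separates two words that reach the same leading state. A failure of (1) also gives two such words and a separating suffix. In either event, refine the leading table and restart all predictors and registrations. By Lemma 1 this happens fewer than $n$ times.

The recursion has depth $2s^*=O(\log^2n)$. Each level multiplies the scope size by at most $(n+1)^2$, so every value of $B$ is $2^{O(\log^3n)}$. Each level multiplies the mistake bound, and the number of predictors created, by $2^{O(\log^3n)}$. Both are therefore $2^{O(\log^5n)}$. An $s^*$-predictor cannot resign, so an equivalence query succeeds within this many rounds.

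It remains to bound the lengths of words. A predictor passes to its subordinates only explicit DFAs and powers of its own mistakes, with exponents at most $B^2$. Hence all mistakes have length at most $2^{O(\log^5n)}\ell$.

Suppose that the mistakes and subordinate outputs received by one predictor have length at most $\Lambda$. Its table words $x$ then have length $\mathrm{poly}(B)\Lambda$, independently of its bases. In Lemma 14, the maximum base length $\Lambda_i$ in generation $i$ satisfies

$$\Lambda_0\le\Lambda,\qquad \Lambda_{i+1}\le2^{O(\log^2n)}\bigl(\Lambda_i+\mathrm{poly}(B)\Lambda\bigr).$$

In Lemma 15, every base is a subordinate output, and chain words grow additively with the depth. Thus every word constructed by this predictor has length $2^{O(\log^4n)}\Lambda$. Over all levels, lengths are at most $2^{O(\log^6n)}\ell$.

All searches, including the checks (1), take time polynomial in these quantities and $|\Sigma|$. Evaluating a hypothesis requires only the stored DFAs and the powers used for forwarding, which gives the stated evaluation time.

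Finally, if $n$ is unknown, try the bounds $2,4,8,\dots$. Abandon a bound if a required search fails, a top-level predictor resigns, or one of the resource bounds above is exceeded. The first correct bound succeeds, and the asymptotic estimates are unchanged. ◀

▶ **Corollary 16.** *Consistent layered automata of size $n$ are predictable with membership queries, on examples of length at most $\ell$, in time $2^{O(\log^6n)}\mathrm{poly}(\ell,|\Sigma|,1/\epsilon)$. This statement and Theorem 10 also hold for history-deterministic co-Büchi automata with $n$ states, and for DPAs with at most $n$ states and $n$ priorities.*

**Proof.** Replace each equivalence query by testing the hypothesis on random classified examples, as in [2]. For the other representations, use the translations of §5. ◀

## 8 Discussion

Every regular ω-language can be learned in time quasi-polynomial in the size of its canonical layered automaton. The learner needs no information about the target beyond ordinary membership queries and counterexamples.

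The result falls short of polynomial time. It therefore does not settle the question in [3] of whether deterministic ω-automata are learnable in polynomial time. We have not optimized the exponents, but the recursion itself has logarithmic depth, so a polynomial bound would need a further idea.

Our hypotheses are collections of DFAs. We do not know whether they can be replaced by layered automata at quasi-polynomial cost. Deterministic Muller and Rabin automata are also not covered in terms of their own size. In those models a clash can arise from the acceptance condition alone, even with a single state, so Lemma 9 has no direct analogue. Finally, Theorem 4 suggests looking for a natural representation that is as succinct as both layered automata and SUBAs and is still learnable in quasi-polynomial time.
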